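\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Blockwise SVD with error in the operator:\\ a short proof of the minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delattre, Hoffmann, Picard and Vareschi determined, up to logarithms, the minimax rate for recovering a Sobolev signal when a block diagonal operator and the image of the signal are both observed in white noise. We give short, self-contained proofs of their upper and lower bounds. The upper bound follows from a deterministic inequality for the truncated inverse of a matrix, valid for perturbations of any size. The lower bound follows from a hypercube of operators whose inverses are affine in the signs. The argument also shows that the logarithm in the operator noise level can be removed, and that the estimator can be tuned without knowing the degree of ill-posedness.
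\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $K:\bH\to\bG$ be an unknown bounded linear operator between real Hilbert spaces. We wish to recover $f\in\bH$ from
\begin{equation}\label{model}
y_n=Kf+n^{-1/2}\dot W,\qquad K_\delta=K+\delta\dot B .
\end{equation}
Here $\dot W$ and $\dot B$ are Gaussian white noises: in orthonormal bases, each has independent standard normal entries. We assume that $K$ is block diagonal in known bases, as happens for convolution on the sphere or on the circle.

General operators were treated by Efromovich and Koltchinskii \cite{EK} and by Hoffmann and Rei\ss{} \cite{HR}. For diagonal operators, see Neumann \cite{N} and Johannes and Schwarz \cite{JS}. Delattre, Hoffmann, Picard and Vareschi \cite{DHPV} found the rate for blocks of growing size, and Vareschi \cite{V1,V2} adapted their approach to needlets and to Laplace deconvolution. Bayesian and penalised likelihood procedures for related models are studied by Trabs \cite{T} and Spokoiny \cite{S}.

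The only proofs we know of the two theorems of \cite{DHPV} are the original ones. For the upper bound, they split the risk repeatedly according to the two thresholds and the sizes of the two noises, and use Neumann series where the operator noise is small. For the lower bound, they put a Gaussian prior on a block, linearise its inverse and apply Anderson's lemma. They then control the linearisation error and the prior mass outside the parameter set. Our aims are:
\begin{itemize}
\item[i)] to prove the same upper bound, for the same estimator, from a single pathwise inequality;
\item[ii)] to prove the same lower bound from an explicit finite family, with no approximation step.
\end{itemize}

\subsection{Main results and organisation of the paper}

Section \ref{sec:setting} recalls the setting and the estimator of \cite{DHPV}. Section \ref{sec:results} states the two theorems and relates the proofs to earlier work. Section \ref{sec:app} specialises the upper bound to deconvolution. The proofs are in Section \ref{sec:proofs}, and use no result from the papers cited.

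The main simplification is the following. On each block the estimator has the form $Rw$, where $R$ is a truncated inverse of a noisy version of a matrix $A$, and $w$ is a thresholded observation of $Ax$. The identity
\[
Rw-x=R(w-Ax)+(RA-I)x
\]
separates the two thresholds. Both $R$ and $RA-I$ are controlled by the maximum of the truncation level and the least singular value of the noisy matrix. This maximum is a Lipschitz function of the matrix and is bounded away from zero. There is therefore no need to distinguish small operator noise from large.

\section{Estimation by blockwise SVD}\label{sec:setting}

\subsection{The blockwise SVD property}

Fix orthonormal bases $(e_\lambda)_{\lambda\in\Lambda}$ of $\bH$ and $(g_\lambda)_{\lambda\in\Lambda}$ of $\bG$. The index set is partitioned into blocks $\Lambda_\ell$, $\ell\ge1$, whose cardinalities $m_\ell$ satisfy
\[
D^{-1}\ell^{d-1}\le m_\ell\le D\ell^{d-1}
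\]
for fixed real numbers $d,D\ge1$. Let $f_\ell\in\R^{m_\ell}$ be the vector of coordinates of $f$ in $\Lambda_\ell$, and let $K_\ell=(\langle Ke_{\lambda'},g_\lambda\rangle)_{\lambda,\lambda'\in\Lambda_\ell}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix.

\begin{assumption}[Blockwise SVD]\label{A1}
For each $\ell$, the operator $K$ maps the span of $(e_\lambda)_{\lambda\in\Lambda_\ell}$ into the span of $(g_\lambda)_{\lambda\in\Lambda_\ell}$.
\end{assumption}

\begin{assumption}[Spectral behaviour]\label{A2}
Each $K_\ell$ is invertible, with
\[
\|K_\ell^{-1}\|\le Q_1\ell^{\nu},\qquad \|K_\ell\|\le Q_2\ell^{-\nu}.
\]
\end{assumption}

Here $\nu\ge0$, and $Q=(Q_1,Q_2)$ is a pair of positive numbers with $Q_1Q_2\ge1$. Let $\cG^\nu(Q)$ be the class of all operators satisfying both assumptions. For $s,M>0$, the Sobolev ball is
\[
\cW^s(M)=\Big\{f\in\bH:\ \sum_{\ell\ge1}\ell^{2s}|f_\ell|^2\le M^2\Big\}.
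\]

\subsection{Reconstruction from noisy blocks}

By Assumption \ref{A1}, the observations \eqref{model} on block $\ell$ read
\[
z_\ell=K_\ell f_\ell+n^{-1/2}\eta_\ell,\qquad K_{\delta,\ell}=K_\ell+\delta B_\ell,
\]
where $\eta_\ell$ is a standard Gaussian vector and $B_\ell$ is a standard Gaussian matrix. The estimator $\widehat f_{n,\delta}$ of \cite{DHPV} has blocks
\begin{equation}\label{estimator}
\widehat f_\ell=
\begin{cases}
K_{\delta,\ell}^{-1}z_\ell&\text{if }\ell\le L,\ \|K_{\delta,\ell}^{-1}\|\le\kappa_\ell\text{ and }|z_\ell|\ge\tau_\ell,\\
0&\text{otherwise,}
\end{cases}
\end{equation}
a singular $K_{\delta,\ell}$ falling under the second case. We write the thresholds as
\begin{equation}\label{thresholds}
\kappa_\ell=(\Delta m_\ell)^{-1/2}\wedge n^{1/2},\qquad
\tau_\ell=\mu_0\,(m_\ell\,n^{-1}\log n)^{1/2}.
\end{equation}
Set $p=2\nu+d-1$, with the convention $1/p=\infty$ if $p=0$. The tuning used in \cite{DHPV} is
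\begin{equation}\label{tuning}
\Delta=\lambda_0^{-2}\delta^2|\log\delta|,\qquad
L=L_0:=\lfloor\delta^{-2/p}\rfloor\wedge\lfloor n^{1/(p+1)}\rfloor .
\end{equation}
Leaving $\Delta$ and $L$ free does not lengthen the proof.

\section{Main results}\label{sec:results}

\subsection{Minimax rates of convergence}

Define
\[
\gamma=1\wedge\frac{2s}{2\nu+d-1},\qquad
\alpha=\frac{2s}{2(s+\nu)+d},\qquad
\varepsilon_n=\frac{\log(n\vee2)}{n}.
\]
The constants implied by $\lesssim$ and $\gtrsim$ depend only on $d,D,s,\nu,M,Q$ and, in upper bounds, on $\mu_0$.

\begin{theorem}[Upper bounds]\label{upper}
Let $n\ge1$ and $0<\delta<1$. If $\mu_0\ge16$, $\Delta\ge\delta^2$ and $L_0\le L\le n^{1/d}$, then
\begin{equation}\label{general}
\sup_{f\in\cW^s(M),\,K\in\cG^\nu(Q)}\E\|\widehat f_{n,\delta}-f\|_{\bH}^2
\lesssim\Delta^\gamma\vee\varepsilon_n^\alpha .
\end{equation}
In particular, if $\delta\le\delta_0<1$, $0<\lambda_0\le|\log\delta_0|^{1/2}$ and $n\ge2$, the tuning \eqref{tuning} gives
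\begin{equation}\label{original}
\sup_{f\in\cW^s(M),\,K\in\cG^\nu(Q)}\E\|\widehat f_{n,\delta}-f\|_{\bH}^2
\lesssim\big(\lambda_0^{-2}\delta^2|\log\delta|\big)^{\gamma}\vee\big(n^{-1}\log n\big)^{\alpha}.
\end{equation}
\end{theorem}

Inequality \eqref{original} is Theorem 3.1 of \cite{DHPV}, with explicit ranges for $\lambda_0$ and $\mu_0$. It holds a fortiori over any subfamily of operators. The statement in \cite{DHPV} also allows $n=1$, but $\log n$ must then be modified as in \eqref{general}, since the risk at a fixed $n$ cannot tend to zero with $\delta$.

\begin{theorem}[Lower bounds]\label{lower}
Let $Q_1Q_2>1$ and $0<\delta<1$. Every estimator $\widehat f$ based on $K_\delta$ and on the exact value of $Kf$ satisfies
\[
\sup_{f\in\cW^s(M),\,K\in\cG^\nu(Q)}\E\|\widehat f-f\|_{\bH}^2\gtrsim\delta^{2\gamma}.
\]
\end{theorem}

This is Theorem 3.2 of \cite{DHPV}, where $\delta$ is taken sufficiently small. As in the proof given there, the supremum runs over all operators satisfying the two assumptions.

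\subsection{Discussion}

\subsubsection*{The logarithm in $\delta$ and adaptation}

Theorem \ref{upper} allows the choice
\begin{equation}\label{newtuning}
\Delta=\delta^2,\qquad L=\lfloor n^{1/d}\rfloor,\qquad\mu_0=16,
\end{equation}
which involves none of $s,M,\nu,Q$. The resulting bound is $\delta^{2\gamma}\vee\varepsilon_n^\alpha$, whose first term matches Theorem \ref{lower} with no logarithmic loss. This holds for all $s>0$ and $d\ge1$. For $d=1$, adaptation to $\nu$ is obtained in \cite[Section 3.2]{DHPV} under a known lower bound on $s$. Our proof of the upper bound also makes no use of independence between $\dot W$ and $\dot B$.

\subsubsection*{Relation to other works}

The estimator and the rates are due to \cite{DHPV}. In the scalar case, truncating the inverse at the noise level and bounding its error by moments is Neumann's idea \cite{N}. Johannes and Schwarz \cite{JS} use it to obtain rates without logarithms for diagonal operators. Lemma \ref{inverse} is a pathwise matrix counterpart of that idea.

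Lemma \ref{threshold} is a standard type of thresholding inequality; see \cite{DJ,C} for the method and \cite[Lemma C.1]{KN} for a soft thresholding analogue. Lemma \ref{gauss} is the usual net argument, as presented in \cite{Ve}.

Lower bounds by perturbation of the operator go back to \cite{EK,HR}. Keeping $Kf$ fixed and working at a single level is done in \cite{DHPV,JS}, and averaging over a hypercube is Assouad's method \cite{A}. What shortens the proof here is that the bounded rank-one perturbation is applied to $K_\ell^{-1}$. The signals then form an exact hypercube inside the parameter set.

\section{Application to blind deconvolution}\label{sec:app}

\subsection{Spherical deconvolution}

Convolution by a density on the rotation group preserves the space of real spherical harmonics of degree $\ell-1$ on $\mathbb S^2$. Thus $m_\ell=2\ell-1$ and $d=2$. In the model \eqref{model} and under Assumption \ref{A2}, the tuning \eqref{newtuning} has risk at most a constant times
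\[
(\delta^2)^{1\wedge 2s/(2\nu+1)}\vee\varepsilon_n^{s/(s+\nu+1)}.
\]

\subsection{Circular deconvolution}

On the circle, convolution preserves the span of the sine and cosine of frequency $\ell-1$. Thus $m_\ell\le2$ and $d=1$, and the corresponding bound is
\[
(\delta^2)^{1\wedge s/\nu}\vee\varepsilon_n^{2s/(2s+2\nu+1)}.
\]

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary estimates}

For a square matrix $A$, let $\sigma(A)=\min_{|v|=1}|Av|$. This equals $1/\|A^{-1}\|$ if $A$ is invertible, and $0$ otherwise.

\begin{lemma}\label{inverse}
Let $A,E$ be $m\times m$ matrices and let $t>0$. Set $R=(A+E)^{-1}$ if $\sigma(A+E)\ge t$, and $R=0$ otherwise. Then for all $x,w\in\R^m$,
\[
|Rw-x|\le\Big(1+\frac{\|E\|}{t}\Big)^2\,\frac{t|x|+|w-Ax|}{\sigma(A)\vee t}.
\]
\end{lemma}

\begin{proof}
Put $U=1+\|E\|/t$ and $\rho=\sigma(A+E)\vee t$. If $R\ne0$, then $\|R\|=1/\rho$ and $RA-I=-RE$. If $R=0$, then $\|RA-I\|=1=t/\rho$. In both cases $\|R\|\le1/\rho$ and $\|RA-I\|\le Ut/\rho$. Hence
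\[
|Rw-x|\le|(RA-I)x|+|R(w-Ax)|\le\frac{U}{\rho}\big(t|x|+|w-Ax|\big).
\]
Finally, the triangle inequality and $\rho\ge t$ give $\sigma(A)\vee t\le\rho+\|E\|\le U\rho$.
\end{proof}

\begin{lemma}\label{threshold}
Let $y,\xi\in\R^m$, $\tau\ge0$ and $w=(y+\xi)\ind_{\{|y+\xi|\ge\tau\}}$. Then
\[
|w-y|\le(|y|\wedge2\tau)+3|\xi|\ind_{\{|\xi|\ge\tau/2\}}.
\]
\end{lemma}

\begin{proof}
We always have $|w-y|\le\tau+|\xi|$. This is at most $3|\xi|$ if $|\xi|\ge\tau/2$, and at most $2\tau$ if $|\xi|<\tau/2$. In the latter case we also have $|w-y|\le|y|$, because either $w=0$, or $|w-y|=|\xi|\le\tau-|\xi|\le|y|$.
\end{proof}

\begin{lemma}\label{gauss}
Let $B$ be a standard Gaussian $m\times m$ matrix and $\eta$ a standard Gaussian vector in $\R^m$. Put $Z=m^{-1/2}(\|B\|\vee|\eta|)$. There is an absolute constant $C$ such that
\[
\E\big[(1+Z)^6\ind_{\{Z\ge u\}}\big]\le Ce^{-u^2/32}\qquad\text{for all }u\ge0.
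\]
\end{lemma}

\begin{proof}
Let $N$ be a maximal $\frac14$-separated subset of the unit sphere. The open balls of radius $\frac18$ centred on $N$ are disjoint and lie in a ball of radius $\frac98$, so $N$ has at most $9^m$ points. Every unit vector is within $\frac14$ of $N$, so $\|B\|\le\max_{v,v'\in N}v^\top Bv'+\frac12\|B\|$. Each $v^\top Bv'$ is standard normal, whence
\[
\E e^{\|B\|^2/16}\le\sum_{v,v'\in N}\E e^{(v^\top Bv')^2/4}\le81^m\sqrt2 .
\]
By Jensen's inequality, $\E e^{\|B\|^2/(16m)}\le81\sqrt2$. The same bound holds for $|\eta|$, since $\eta$ has the law of a column of $B$. Thus $\E e^{Z^2/16}\le162\sqrt2$. To conclude, note that $(1+Z)^6$ is at most an absolute constant times $e^{Z^2/32}$, and that $\ind_{\{Z\ge u\}}\le e^{(Z^2-u^2)/32}$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\noindent$\bullet$ \emph{The risk on one block.}
Fix $\ell\le L$ and put
\[
t_\ell=\kappa_\ell^{-1}=(\Delta m_\ell)^{1/2}\vee n^{-1/2},\qquad
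\theta_\ell=\sigma(K_\ell)\vee t_\ell,\qquad
Z_\ell=\frac{\|B_\ell\|\vee|\eta_\ell|}{\sqrt{m_\ell}} .
\]
Since $\Delta\ge\delta^2$, we have $\|\delta B_\ell\|/t_\ell\le Z_\ell$. The noise $\xi=n^{-1/2}\eta_\ell$ satisfies $|\xi|/\theta_\ell\le\sqrt{m_\ell}\,Z_\ell$. Since $\mu_0\ge16$, the inequality $|\xi|\ge\tau_\ell/2$ forces $Z_\ell\ge8\sqrt{\log n}$.

Apply Lemma \ref{inverse} with $A=K_\ell$, $E=\delta B_\ell$, $t=t_\ell$, $x=f_\ell$ and $w=z_\ell\ind_{\{|z_\ell|\ge\tau_\ell\}}$, so that $Rw=\widehat f_\ell$. Bounding $|w-K_\ell f_\ell|$ by Lemma \ref{threshold}, we get
\[
|\widehat f_\ell-f_\ell|\le(1+Z_\ell)^2
\Big(\frac{t_\ell}{\theta_\ell}|f_\ell|
+\frac{|K_\ell f_\ell|\wedge2\tau_\ell}{\theta_\ell}
+3\sqrt{m_\ell}\,Z_\ell\ind_{\{Z_\ell\ge8\sqrt{\log n}\}}\Big).
\]
The first two terms in the bracket are deterministic. To bound them, use Assumption \ref{A2} and \eqref{thresholds} in the form
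\[
\theta_\ell^{-1}\le t_\ell^{-1}\wedge Q_1\ell^\nu,\quad
|K_\ell f_\ell|\le Q_2\ell^{-\nu}|f_\ell|,\quad
t_\ell^2\le m_\ell(\Delta+n^{-1}),\quad
\tau_\ell^2\le\mu_0^2m_\ell\varepsilon_n,
\]
together with $\ell^{2\nu}m_\ell\le D\ell^p$. Now square and take expectations. Lemma \ref{gauss}, with $u=0$ and with $u=8\sqrt{\log n}$, gives
\begin{equation}\label{block}
\E|\widehat f_\ell-f_\ell|^2\lesssim
\big(1\wedge\ell^p(\Delta+n^{-1})\big)|f_\ell|^2
+\big(|f_\ell|^2\wedge\ell^p\varepsilon_n\big)
+m_\ell n^{-2}.
\end{equation}

\medskip\noindent$\bullet$ \emph{Summation over the blocks.}
For the first term of \eqref{block}, the inequalities $1\wedge x\le x^\gamma$ and $p\gamma\le2s$ yield
\[
\sum_{\ell\ge1}\big(1\wedge\ell^p(\Delta+n^{-1})\big)|f_\ell|^2\le M^2(\Delta^\gamma+n^{-\gamma}).
\]
For the second, split the sum at the real number $k=\varepsilon_n^{-1/(2s+p+1)}$:
\[
\sum_{\ell\ge1}\big(|f_\ell|^2\wedge\ell^p\varepsilon_n\big)
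\le\varepsilon_nk^{p+1}+M^2k^{-2s}=(1+M^2)\,\varepsilon_n^\alpha .
\]
For the third, $\sum_{\ell\le L}m_\ell n^{-2}\le DL^dn^{-2}\le Dn^{-1}$. Finally, since $L\ge L_0$, the blocks beyond $L$ contribute
\[
\sum_{\ell>L}|f_\ell|^2\le M^2(L_0+1)^{-2s}\le M^2\big(\delta^{4s/p}\vee n^{-2s/(p+1)}\big).
\]
We have $\delta^{4s/p}\le\delta^{2\gamma}\le\Delta^\gamma$. Each of the exponents $\gamma$, $1$ and $2s/(p+1)$ is at least $\alpha$, and $n^{-1}\le2\varepsilon_n$. Adding the four bounds proves \eqref{general}.

For \eqref{original}, observe that the tuning \eqref{tuning} satisfies $L_0\le n^{1/d}$, and that $\Delta\ge\delta^2$ because $\lambda_0^2\le|\log\delta_0|\le|\log\delta|$.\qed

\subsection{Proof of Theorem \ref{lower}}

\noindent$\bullet$ \emph{A hypercube with constant image.}
Write the interval $[Q_2^{-1},Q_1]$ as $[c-r,c+r]$, where $r>0$ by hypothesis. Fix a level $\ell$ with $\delta^2\ell^p\le1$ and a unit vector $v\in\R^{m_\ell}$. Put
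\[
h=\big(rD^{-1/2}\wedge Q_2^{-2}\big)\,\delta\ell^\nu,\qquad b=MQ_1^{-1}\ell^{-s}.
\]
For $\omega\in\{-1,1\}^{m_\ell}$, let $S_\omega=cI+h\,\omega v^\top$. Since $\|h\,\omega v^\top\|=h\sqrt{m_\ell}\le r$, the matrix $S_\omega$ is invertible, with $\|S_\omega\|\le Q_1$ and $\|S_\omega^{-1}\|\le Q_2$. Define a block diagonal operator $K^\omega$ and a signal $f^\omega$ by
\[
K^\omega_\ell=\ell^{-\nu}S_\omega^{-1},\qquad
f^\omega_\ell=bS_\omega v=bc\,v+bh\,\omega,
\]
and by $K^\omega_j=c^{-1}j^{-\nu}I$ and $f^\omega_j=0$ for $j\ne\ell$. Then $K^\omega\in\cG^\nu(Q)$ and $f^\omega\in\cW^s(M)$, and the image $K^\omega f^\omega$ does not depend on $\omega$.

\medskip\noindent$\bullet$ \emph{Neighbouring vertices.}
Let $\PP_\omega$ be the law of the data under $(f^\omega,K^\omega)$. Only the block $K_{\delta,\ell}=K^\omega_\ell+\delta B_\ell$ has a law depending on $\omega$, and it is independent of the other data. Suppose that $\omega$ and $\omega'$ differ exactly in coordinate $i$. In the Frobenius norm,
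\[
\|K^\omega_\ell-K^{\omega'}_\ell\|_F
=\ell^{-\nu}\|S_\omega^{-1}(S_{\omega'}-S_\omega)S_{\omega'}^{-1}\|_F
\le2hQ_2^2\ell^{-\nu}\le2\delta .
\]
Two Gaussian laws with covariance $\delta^2I$ and means at distance $a$ have overlap $2\Phi(-a/(2\delta))$, where $\Phi$ is the standard normal distribution function. Therefore
\[
\int d\PP_\omega\wedge d\PP_{\omega'}\ge2\Phi(-1)>\tfrac14 .
\]
The $i$th coordinates of $f^\omega_\ell$ and $f^{\omega'}_\ell$ are $2bh$ apart, so the squared distances from any real number to them add up to at least $2b^2h^2$. It follows that
\[
\E_\omega(\widehat f_{\ell,i}-f^\omega_{\ell,i})^2
+\E_{\omega'}(\widehat f_{\ell,i}-f^{\omega'}_{\ell,i})^2\ge\tfrac12b^2h^2 .
\]

\medskip\noindent$\bullet$ \emph{Completion of the proof.}
Average the last inequality over $\omega$ and sum over $i$ to obtain
\[
\max_\omega\E_\omega\|\widehat f-f^\omega\|_{\bH}^2
\ge\tfrac14m_\ell b^2h^2\gtrsim\delta^2\ell^{p-2s}.
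\]
If $p\le2s$, take $\ell=1$, which gives $\delta^2$. If $p>2s$, take $\ell=\lfloor\delta^{-2/p}\rfloor\ge\frac12\delta^{-2/p}$, which gives a constant times $\delta^{4s/p}$. In both cases the bound is of order $\delta^{2\gamma}$.\qed

\end{document}
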